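# THE INDEPENDENCE OF DECISION AND DURATION IN A SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Z_1,Z_2,\dots$ be independent copies of a random variable $Z$ which takes both positive and negative values. Put $U_k=Z_1+\dots+Z_k$, and for $\alpha>0$ let $K$ be the first $k$ with $|U_k|\ge\alpha$. In Vogel's design for the two armed bandit [13], $Z$ is the difference between the outcomes of two experiments, $K$ is the number of pairs observed, and the sign of $U_K$ says which experiment is used from then on. We call this sign the *decision* and $K$ the *duration*, and we put no upper limit on $K$.

When $Z$ takes only the values $-1,0,1$, Lemma 1 of [13] shows that decision and duration are independent, however biased the walk may be. Vogel uses this to compute his loss-function. For other outcomes he obtains the independence as an approximation, by neglecting the excess of $U_K$ over the barrier. For which $Z$ is it exactly true?

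Stern [11] and Samuels [7] met the same phenomenon in the classical ruin problem, and Wendel [14] treats Brownian motion with drift. Versions of it are used for reaction times (Stone [12]) and for entropy production (Roldán et al. [6]). Link and Heath [5], again neglecting the excess, relate the equality of the two conditional mean durations to a symmetry of the moment generating function. We know of no converse that takes the excess into account.

This paper gives such a converse. Call $Z$ *memoryless* if, apart from an arbitrary atom at $0$, it has either the probabilities

$$P(Z=jh)=c\,e^{\theta jh}\rho^{|j|-1},\qquad j=\pm1,\pm2,\dots\qquad(h>0,\ 0\le\rho<e^{-|\theta|h}),\tag{1.1}$$

or the density

$$c\,e^{\theta z-a|z|}\qquad(a>|\theta|).\tag{1.2}$$

Vogel's case is $\rho=0$. Suppose that $Z$ has a finite nonzero mean, or that $E(e^{\lambda Z})<\infty$ for some $\lambda\ne0$. We prove that *decision and duration are independent for every $\alpha$ if and only if $Z$ is symmetric or memoryless.* Symmetry always means symmetry about $0$.

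The exponential moment condition holds for every sequential probability ratio test, and under it we prove more. For every other $Z$ the conditional odds of the decision, given $K$, vary by a factor that stays bounded away from $1$ as $\alpha\to\infty$. So independence for an unbounded set of barriers implies independence for all of them. We do not settle the case in which $Z$ has no exponential moment on either side and its mean is zero, infinite or undefined.

Section 2 contains definitions and the easy direction. Section 3 shows that $Z$ must be an exponential tilt of a symmetric variable. Section 4 computes the limiting effect of the excess. This gives a functional equation, whose solution in Section 5 is the main step. Section 6 finds the exponential families for which Vogel's design has the property, and Section 7 treats Lévy processes with an exponential moment.

**2. Some remarks about the conditional odds.** The duration is finite with probability 1, and both decisions have positive probability. Put

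$$p_k=P(K=k,\ U_K\ge\alpha),\qquad q_k=P(K=k,\ U_K\le-\alpha).$$

We define the *spread* by

$$D(\alpha)=\sup_k\frac{p_k}{q_k}\Big/\inf_k\frac{p_k}{q_k},$$

where $k$ runs over the possible values of $K$. If the supremum is infinite or the infimum is zero, we put $D(\alpha)=\infty$. Decision and duration are independent exactly when $D(\alpha)=1$.

For $w>0$ let $A_\alpha(w)=\sum p_kw^{-k}$ and $B_\alpha(w)=\sum q_kw^{-k}$. Their quotient is a weighted mean of the odds $p_k/q_k$. Hence, whenever the series converge,

$$\frac{A_\alpha(w)}{B_\alpha(w)}\le D(\alpha)\,\frac{A_\alpha(w')}{B_\alpha(w')}.\tag{2.1}$$

Let $\varphi(\lambda)=E(e^{\lambda Z})\le\infty$. This function is convex and lower semicontinuous, strictly convex where finite, and tends to $\infty$ as $\lambda\to\pm\infty$. It therefore has a unique minimum point $\lambda^*$.

We shall be led to laws of the form

$$P(Z\in dz)=\frac{e^{\theta z}\nu(dz)}{M(\theta)},\qquad M(\lambda)=\int e^{\lambda z}\nu(dz),\tag{2.2}$$

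with $\nu$ a symmetric probability law. Here $\theta=-\lambda^*$, so $\theta$ and $\nu$ are unique. We write $P_\beta$ and $E_\beta$ when $\theta$ in (2.2) is replaced by $\beta$. A change of measure, followed for $q_k$ by reflection of the path, gives

$$\begin{aligned}p_k&=M(\theta)^{-k}E_0(e^{\theta U_K};\ K=k,\ U_K\ge\alpha),\\ q_k&=M(\theta)^{-k}E_0(e^{-\theta U_K};\ K=k,\ U_K\ge\alpha).\end{aligned}\tag{2.3}$$

If $Z$ is arithmetic with span $h$, that is, if $h$ is the largest number with $Z\in h\mathbb Z$ almost surely, we may round $\alpha$ up to a multiple of $h$. We always do so.

The first theorem only combines the reflection argument of [13] with the familiar lack of memory of geometric and exponential tails.

THEOREM 1: *If $Z$ is symmetric or memoryless, then $D(\alpha)=1$ for all $\alpha$.*

PROOF: For symmetric $Z$ we have $p_k=q_k$. A memoryless law has the form (2.2). Under $P_0$, given $K=k$ and $U_K\ge\alpha$, the excess $U_K-\alpha$ has a geometric or exponential law that does not depend on $k$. By (2.3), $p_k/q_k$ equals

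$$e^{2\theta\alpha}\,\frac{1-\rho e^{-\theta h}}{1-\rho e^{\theta h}}\qquad\text{or}\qquad e^{2\theta\alpha}\,\frac{a+\theta}{a-\theta}$$

in the cases (1.1) and (1.2) respectively. ∎

By a Möbius function we mean a nonconstant quotient of two polynomials of degree at most one.

LEMMA 1: *A symmetric law, not concentrated at $0$, is memoryless if and only if its characteristic function is a Möbius function of $t^2$, or of $\cos ht$ for some $h>0$.*

PROOF: Put $v=t^2$ or $v=\tan^2(ht/2)$; the latter is a Möbius function of $\cos ht$. A Möbius function of $v$ which is real and bounded on $[0,\infty)$ and equals $1$ at $0$ has the form $1-p+p/(1+dv)$ with $d>0$.

For $v=t^2$ this is the transform of an atom at $0$ plus a multiple of $e^{-|z|/\sqrt d}\,dz$. For $v=\tan^2(ht/2)$ we have

$$\frac1{1+dv}=\text{const}\cdot\frac{1+\cos ht}{1+\rho^2-2\rho\cos ht},\qquad\rho=\frac{\sqrt d-1}{\sqrt d+1}.$$

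The Fourier coefficients of index $j\ne0$ are proportional to $\rho^{|j|-1}$, and positivity requires $\rho\ge0$. Conversely, every symmetric memoryless law arises from suitable $p$ and $d$. ∎

We shall also use a standard fact (see [4]). For a walk with positive mean, the expected number of visits to an interval of length 1 has a finite bound $G$ which does not depend on the interval.

**3. Reduction to tilted symmetric laws.** The next lemma is a rigorous counterpart of the symmetry considered in [5].

LEMMA 2: *Let $\varphi(\lambda)<\infty$ for some $\lambda\ne0$. If $\alpha^{-1}\ln D(\alpha)\to0$ along a sequence $\alpha\to\infty$, then $Z$ has the form (2.2).*

PROOF: For $w>\varphi(\lambda^*)$ write $\{\varphi\le w\}=[\lambda_-(w),\lambda_+(w)]$. We show that

$$\alpha^{-1}\ln A_\alpha(w)\to-\lambda_+(w),\qquad\alpha^{-1}\ln B_\alpha(w)\to\lambda_-(w).\tag{3.1}$$

The second relation is the first one for $-Z$.

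Let $\varphi(\lambda)<w$. If $\lambda\ge0$, optional stopping of the supermartingale $w^{-k}e^{\lambda U_k}$ gives $A_\alpha(w)\le e^{-\lambda\alpha}$. If $\lambda<0$, then

$$P(K>k)\le P(U_k<\alpha)\le e^{-\lambda\alpha}\varphi(\lambda)^k,$$

so $A_\alpha(w)\le\text{const}\cdot e^{-\lambda\alpha}$. By convexity we can take $\lambda$ arbitrarily close to $\lambda_+(w)$. This gives the upper bound in (3.1).

Now let $\lambda>\lambda_+(w)$, and put $\varphi_L(\lambda)=E(e^{\lambda Z};|Z|\le L)$. For large $L$ we have $\varphi_L(\lambda^*)<w<\varphi_L(\lambda)$. Hence there is a $\lambda'\in(\lambda^*,\lambda)$ with $\varphi_L(\lambda')=w$ and $\varphi_L'(\lambda')>0$. Let $P'$ refer to steps with the law $w^{-1}e^{\lambda'z}P(Z\in dz)$ on $|z|\le L$. Then

$$A_\alpha(w)\ge E'(e^{-\lambda'U_K};\ U_K\ge\alpha)\ge e^{-\lambda'\alpha-|\lambda'|L}P'(U_K\ge\alpha).$$

The last probability tends to 1, because the steps have positive mean under $P'$. Letting $\lambda\downarrow\lambda_+(w)$ completes the proof of (3.1).

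By (2.1) and (3.1), $\lambda_+(w)+\lambda_-(w)$ does not depend on $w$. Letting $w\downarrow\varphi(\lambda^*)$ shows that it equals $2\lambda^*$. Thus $\varphi(\lambda^*+\lambda)=\varphi(\lambda^*-\lambda)$ for all real $\lambda$. Since $\varphi$ is finite on an interval of positive length, the law $e^{\lambda^*z}P(Z\in dz)/\varphi(\lambda^*)$ has an even moment generating function which is finite near $0$. It is therefore symmetric. ∎

For a biased walk the exponential moment need not be assumed. The second half of the following proof is a weak form of known results on the tails of random sums (see [3]).

LEMMA 3: *If $0<E(Z)<\infty$ and $D(\alpha)$ is bounded for large $\alpha$, then $\varphi(-\delta)<\infty$ for some $\delta>0$.*

PROOF: Let $I=-\inf_{k\ge0}U_k$. We have $q_1\le D(\alpha)\,p_1\sum q_k/\sum p_k$, where $\sum q_k\le P(I\ge\alpha)$ and $\sum p_k\to1$. So for large $\alpha$

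$$P(Z\le-\alpha)\le\text{const}\cdot P(Z\ge\alpha)\,P(I\ge\alpha).\tag{3.2}$$

Let $H$ be the defective law of $-U_k$ at the first $k$ with $U_k<0$. Its total mass $p$ is less than 1. Decomposing according to the position before that step, and using (3.2), we get for large $x$

$$H[x,\infty)\le G\sum_{j\ge0}P(Z\le-x-j)\le\text{const}\cdot P(I\ge x)\sum_{j\ge0}P(Z\ge x+j).$$

The last sum tends to $0$. Put $\epsilon=(1-p)/5$. Choose $x_0>0$ so that $H[x,\infty)\le\epsilon P(I\ge x)$ for $x\ge x_0$, and define $\delta$ by $e^{\delta x_0}=1+\epsilon$.

For $y\ge0$ let

$$f_y(x)=e^{\delta\min(x,y)},\qquad a(y)=\int f_y\,dH,\qquad b(y)=E f_y(I).$$

Since $f_y(x+x')\le f_y(x)f_y(x')$ for $x,x'\ge0$, the strong Markov property gives $b\le1-p+ab$. Integration by parts gives $a\le p+\epsilon+\epsilon(b-1)$.

If $a(y)\le(1+p)/2$, the first inequality yields $b(y)\le2$, and the second then yields $a(y)\le p+2\epsilon<(1+p)/2$. Now $a$ is continuous and $a(0)=p$, so $a$ never reaches $(1+p)/2$. Thus $b(y)\le2$ for all $y$, and $\varphi(-\delta)\le E(e^{\delta I})\le2$. ∎

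**4. The odds as $\alpha\to\infty$.** We now compute the effect of the excess. The tools are classical: renewal theory and change of measure as in [4] and [9], Spitzer's identity [10], and an integral representation of the kind given by Baxter and Donsker [1]. Let $C_\theta$ be the Cauchy law with density $\theta/(\pi(\theta^2+t^2))$.

LEMMA 4: *Let (2.2) hold with $\theta>0$. Let $0<\beta<\theta$ and $w=M(\beta)/M(\theta)$. If $Z$ is not arithmetic, then $e^{-2\theta\alpha}A_\alpha(w)/B_\alpha(w)$ tends, as $\alpha\to\infty$, to*

$$R(\beta)=\frac{\theta+\beta}{\theta-\beta}\,\bigl(M(\theta)-M(\beta)\bigr)\exp\Bigl(-\int\ln\bigl(M(\beta)-M(it)\bigr)\,C_\theta(dt)\Bigr).\tag{4.1}$$

*If $Z$ is arithmetic with span 1, the same holds for integer $\alpha$, with the first factor replaced by*

$$\frac{1-e^{-\theta-\beta}}{e^{\theta-\beta}-1}=e^{-\theta}\,\frac{\tanh(\theta/2)+\tanh(\beta/2)}{\tanh(\theta/2)-\tanh(\beta/2)}.\tag{4.2}$$

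PROOF: Put $s=1/M(\beta)<1$.

(i) We begin with one barrier. Let $\tau$ be the first $k$ with $U_k\ge\alpha$, let $\Delta_\alpha=U_\tau-\alpha$, and put

$$W_\alpha(\lambda)=E_0(s^\tau e^{\lambda\Delta_\alpha})=e^{-\beta\alpha}E_\beta(e^{(\lambda-\beta)\Delta_\alpha}).$$

Under $P_\beta$ the steps have a finite positive mean. By the renewal theorem, $\Delta_\alpha$ converges in law to a finite variable $\Delta$. Put $\gamma=\theta-\beta$. Decomposing according to the position before the last step, we get

$$E_\beta(e^{\gamma\Delta_\alpha};\ \Delta_\alpha>x)\le G\sum_{j\ge0}e^{-\gamma j}\,E_\beta(e^{\gamma Z};\ Z>x).\tag{4.3}$$

Since $M(\theta)<\infty$, the right side tends to $0$ as $x\to\infty$. So the variables $e^{\gamma\Delta_\alpha}$ are uniformly integrable, and

$$e^{\beta\alpha}W_\alpha(\lambda)\to W(\lambda)=E(e^{(\lambda-\beta)\Delta}),\qquad\operatorname{Re}\lambda\le\theta.\tag{4.4}$$

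The function $W$ is continuous on this half-plane, holomorphic in its interior, and positive for real $\lambda$.

(ii) For two barriers put $V_\alpha(\lambda)=E_0(s^Ke^{\lambda(U_K-\alpha)};\ U_K\ge\alpha)$. By (2.3),

$$A_\alpha(w)=e^{\theta\alpha}V_\alpha(\theta),\qquad B_\alpha(w)=e^{-\theta\alpha}V_\alpha(-\theta).$$

The strong Markov property and (4.4) give

$$W_\alpha(\lambda)-V_\alpha(\lambda)=E_0\bigl(s^KW_{\alpha-U_K}(\lambda);\ U_K\le-\alpha\bigr)=O(e^{-2\beta\alpha}).$$

The limit in the lemma therefore exists and equals $W(\theta)/W(-\theta)$.

(iii) Let $N$ be independent of the walk, with $P(N\ge k)=s^k$, and let $\bar U=\max_{0\le k\le N}U_k$. Spitzer's identity states that, for $\operatorname{Re}\lambda\le0$,

$$\kappa(\lambda):=\frac1{E_0(e^{\lambda\bar U})}=\exp\int_{(0,\infty)}(1-e^{\lambda x})\,\Lambda(dx),\qquad\Lambda(dx)=\sum_{k\ge1}\frac{s^k}kP_0(U_k\in dx).\tag{4.5}$$

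As the walk is symmetric under $P_0$, this gives for real $t$

$$\kappa(it)\kappa(-it)=\exp\sum_{k\ge1}\frac{s^k}k\bigl(1-M(it)^k\bigr)=\frac{1-sM(it)}{1-s}.\tag{4.6}$$

Further, $\int(1-\cos tx)\,C_\theta(dt)=1-e^{-\theta x}$ for $x>0$. Hence (4.5) and (4.6) give

$$\kappa(-\theta)^2=\exp\int\ln\frac{1-sM(it)}{1-s}\,C_\theta(dt).\tag{4.7}$$

(iv) The event $\bar U\ge\alpha$ is the event $\tau\le N$, and on it $\bar U-U_\tau$ is a copy of $\bar U$ independent of the past. Therefore

$$W_\alpha(\lambda)=\kappa(\lambda)\,E_0(e^{\lambda(\bar U-\alpha)};\ \bar U\ge\alpha),\qquad\operatorname{Re}\lambda\le0.$$

Taking $\lambda=0$ shows that $P_0(\bar U\ge\alpha)\sim W(0)e^{-\beta\alpha}$. So the law of $\bar U-\alpha$, given $\bar U\ge\alpha$, tends to an exponential law, or to a geometric law in the arithmetic case. In these two cases we obtain

$$W(\lambda)=W(0)\,\kappa(\lambda)\,\frac\beta{\beta-\lambda}\qquad\text{and}\qquad W(\lambda)=W(0)\,\kappa(\lambda)\,\frac{1-e^{-\beta}}{1-e^{\lambda-\beta}}.$$

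These formulas continue $\kappa$ to $\operatorname{Re}\lambda\le\theta$. By analytic continuation and continuity, (4.6) then gives $\kappa(\theta)\kappa(-\theta)=(1-sM(\theta))/(1-s)$. Dividing by (4.7), we find

$$\frac{\kappa(\theta)}{\kappa(-\theta)}=\bigl(M(\beta)-M(\theta)\bigr)\exp\Bigl(-\int\ln\bigl(M(\beta)-M(it)\bigr)\,C_\theta(dt)\Bigr).$$

Substitution in $W(\theta)/W(-\theta)$ yields (4.1) and (4.2). ∎

**5. A characterization theorem.**

THEOREM 2: *Let $Z$ take both signs.*

(a) *Suppose that $E(e^{\lambda Z})<\infty$ for some $\lambda\ne0$. If $Z$ is neither symmetric nor memoryless, then $\liminf_{\alpha\to\infty}D(\alpha)>1$.*

(b) *Suppose that $Z$ has a finite nonzero mean. If $D(\alpha)\to1$ as $\alpha\to\infty$, then $Z$ is memoryless.*

*Under either assumption, decision and duration are independent for all $\alpha$ if and only if $Z$ is symmetric or memoryless.*

No bounded set of barriers could serve in such a theorem, since $K=1$ whenever $|Z|\ge\alpha$ almost surely.

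The proof consists in finding all $M$ for which (4.1) is constant in $\beta$. We state this part separately.

LEMMA 5: *Let $\Phi$ be even and holomorphic in a neighbourhood of the imaginary axis, with $\Phi''(0)>0$. For real $t$ let $\psi(t)=\Phi(it)$ be real and bounded, with $\psi(t)\le\psi(0)$. Suppose there are constants $\theta>0$, $R>0$ and $c_2>\psi(0)$ such that*

$$\frac{\theta+\beta}{\theta-\beta}=\frac R{c_2-\Phi(\beta)}\exp\int\ln\bigl(\Phi(\beta)-\psi(t)\bigr)\,C_\theta(dt)\tag{5.1}$$

*for all small $\beta>0$. Then $\psi$ is a Möbius function of $t^2$.*

PROOF: We continue (5.1) to the imaginary axis. There its argument will show that $\psi$ is monotone, and its modulus will determine $\psi$.

(i) Let $c_0=\inf\psi$ and $c_1=\psi(0)$, and let $m$ be the image of $C_\theta$ under $\psi$. This is a probability law on $[c_0,c_1]$. It has no atoms, because $\psi$ is analytic and not constant. With principal logarithms, put

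$$\ell(w)=\ln R+\int\ln(w-c)\,m(dc)-\ln(c_2-w).$$

This function is holomorphic off $(-\infty,c_1]\cup[c_2,\infty)$. For $\operatorname{Im}w>0$, the number $\arg(w-c)-\arg(c_2-w)$ is the sum of two angles of the triangle with vertices $c,c_2,w$. Hence

$$0<\operatorname{Im}\ell(w)<\pi.\tag{5.2}$$

If $w$ tends from the upper half-plane to a real point $c<c_2$, bounded convergence gives

$$\operatorname{Im}\ell(w)\to\pi\,m(c,\infty).\tag{5.3}$$

The assumption (5.1) says that, for small $\lambda>0$,

$$\ell(\Phi(\lambda))=\ln\frac{\theta+\lambda}{\theta-\lambda}.\tag{5.4}$$

(ii) Near $0$, $\Phi$ is a power series in $\lambda^2$ with real coefficients and positive linear coefficient. It maps a small quarter-disc in the first quadrant into the upper half-plane, and (5.4) holds on that quarter-disc by analytic continuation. Consider the points of the open first quadrant at which $\Phi$ is defined and $\operatorname{Im}\Phi>0$. Let $\Omega$ be the component of this set containing the quarter-disc. Then (5.4) holds throughout $\Omega$.

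Let $t_1\in(0,\infty]$ be the first positive zero of $\psi'$. For $0<t<t_1$ we have $\Phi'(it)=i|\psi'(t)|\ne0$. So $\Phi$ maps a small right half-disc with centre $it$ conformally onto an upper half-neighbourhood of $\psi(t)$. These half-discs overlap along the axis, and hence all lie in $\Omega$.

Let $\lambda\to it$ in (5.4) and take imaginary parts. By (5.3),

$$C_\theta\{u:\psi(u)>\psi(t)\}=\frac2\pi\arctan\frac t\theta=C_\theta(-t,t),\qquad0<t<t_1.$$

The set on the left is open and contains $(-t,t)$. It can therefore contain no point $u>t$. Thus

$$\psi(u)\le\psi(t)\qquad\text{whenever }0<t<t_1\text{ and }u>t.\tag{5.5}$$

(iii) We show that $t_1=\infty$. Suppose not. By (5.5), $t_1$ is not a local minimum of $\psi$. So $\psi-\psi(t_1)$ has a zero of odd order $j\ge3$ at $t_1$. Near $it_1$ we can then write

$$\Phi(\lambda)=\psi(t_1)+\omega(\lambda)^j,$$

where $\omega$ is conformal, real on the imaginary axis, and asymptotic to a positive multiple of $t_1+i\lambda$.

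On the small sector $0<\arg\omega<\pi/j$ we have $\operatorname{Re}\lambda>0$ and $\operatorname{Im}\Phi>0$. This sector adjoins the axis below $it_1$, so it lies in $\Omega$. On its other edge, $\arg\omega=\pi/j$, the value of $\Phi$ is real and less than $\psi(t_1)$. By (5.3) and (5.4), on that edge

$$\arg\frac{\theta+\lambda}{\theta-\lambda}\ge\pi\,m(\psi(t_1),\infty)\ge2\arctan\frac{t_1}\theta.$$

On the other hand, the right side of (5.4) has the real derivative $2\theta/(\theta^2+t_1^2)$ at $it_1$. With $r=|\lambda-it_1|$, we have $\operatorname{Im}(\lambda-it_1)=-r\cos(\pi/j)+o(r)$ on the edge. Therefore

$$\arg\frac{\theta+\lambda}{\theta-\lambda}=2\arctan\frac{t_1}\theta-\frac{2\theta\,r\cos(\pi/j)}{\theta^2+t_1^2}+o(r).$$

Since $\cos(\pi/j)>0$, this is a contradiction. So $\psi'<0$ on $(0,\infty)$, and $\psi$ maps $(0,\infty)$ onto $(c_0,c_1)$.

(iv) Since $m$ has mass 1, the function $g=e^\ell$ can be written as

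$$g(w)=R\,\frac{w-c_1}{c_2-w}\exp\int\ln\frac{w-c}{w-c_1}\,m(dc).$$

It is thus meromorphic on the Riemann sphere minus $[c_0,c_1]$, with no zero and with one simple pole, at $c_2$. It is positive on $(c_1,c_2)$ and negative on $(-\infty,c_0)$. By (5.2) and conjugate symmetry, it is never real off the real axis.

By (ii) and (iii), $g(w)\to(\theta+it)/(\theta-it)$ as $w\to\psi(t)$ from above, for each $t>0$. From below the limit is the conjugate number, which is also the reciprocal. Hence $J=g+1/g$ extends continuously, and so holomorphically, across $(c_0,c_1)$, with

$$J(\psi(t))=2\,\frac{\theta^2-t^2}{\theta^2+t^2}\in(-2,2).\tag{5.6}$$

Off the cut, $J\in[2,\infty)$ only where $g>0$, and $J\in(-\infty,-2]$ only where $g<0$. So $J$ omits the first half-line near $c_0$ and the second near $c_1$. This excludes poles at these two points and, by Picard's theorem, essential singularities.

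Thus $J$ is rational with a single simple pole, that is, a Möbius function. The lemma follows from (5.6). ∎

PROOF OF THEOREM 2: (a) Suppose that $D(\alpha)\to1$ along a sequence $\alpha\to\infty$. By Lemma 2, $Z$ has the form (2.2). If $\theta=0$, then $Z$ is symmetric. Otherwise, changing the sign of $Z$ if necessary, we may take $\theta>0$. By (2.1) and Lemma 4, $R(\beta)$ is constant on $(0,\theta)$.

If $Z$ is not arithmetic, Lemma 5 applies with $\Phi=M$ and $c_2=M(\theta)$. So $M(it)$ is a Möbius function of $t^2$.

If $Z$ is arithmetic, scale it to have span 1. Put $\Phi(\xi)=M(2\operatorname{artanh}\xi)$ and $\vartheta=\tanh(\theta/2)$. Then $\Phi$ is even and holomorphic near the imaginary axis, and

$$\Phi(\tanh(\beta/2))=M(\beta),\qquad\Phi(i\tan(t/2))=M(it).$$

The map $t\mapsto v=\tan(t/2)$ carries $C_\theta$ to $C_\vartheta$. Indeed $e^{it}=(1+iv)/(1-iv)$, and the $n$th moments of the two sides under these laws are $e^{-n\theta}$ and $((1-\vartheta)/(1+\vartheta))^n$, which are equal. In view of (4.2), Lemma 5 applies with $\vartheta$ in place of $\theta$. So $M(it)$ is a Möbius function of $\tan^2(t/2)$, and hence of $\cos t$.

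In both cases $\nu$ is memoryless by Lemma 1, and then so is $Z$.

(b) We may take $E(Z)>0$. Lemma 3 supplies the exponential moment needed in (a), and $Z$ is not symmetric.

The last assertion follows from (a), (b) and Theorem 1. ∎

**6. Application to sequential designs.** Let $Z$ be the log likelihood ratio of two distinct, mutually absolutely continuous hypotheses, observed under the one in the numerator. Then $E(e^{-Z})=1$. It follows that $Z$ takes both signs and is not symmetric. So in Wald's test with barriers $\pm\alpha$, decision and duration are independent for an unbounded set of $\alpha$ if and only if $Z$ has one of the laws (1.1), (1.2), necessarily with $\theta=\frac12$.

We return to the two armed bandit. The factorization assumed in Section 6 of [13] says that a suitable function of the outcome has a law from a one-parameter exponential family. Accordingly, let $X$ and $Y$ be independent, with laws

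$$e^{tx}\mu(dx)/L(t),\qquad L(t)=\int e^{tx}\mu(dx),$$

for $t=t_1$ and $t=t_2$, and let $Z=X-Y$. We assume that $\mu$ is not concentrated at one point and that $t$ ranges over an open interval $\Theta$ on which $L$ is finite.

Call the family *linear fractional* if, after an affine change of the outcome, its members consist of an atom at $0$ (possibly of mass zero) together with one of the following:

- an exponential density on $(0,\infty)$;
- masses proportional to $\rho^{j-1}$ at $j=1,2,\dots$, where $0\le\rho<1$.

THEOREM 3: *If the family is linear fractional, then decision and duration are independent for all $t_1$, $t_2$ and $\alpha$. For any other such exponential family, $\liminf_{\alpha\to\infty}D(\alpha)>1$ for all pairs $t_1\ne t_2$ whose midpoint lies outside a certain countable set.*

PROOF: The law of $Z$ has the form (2.2), with

$$\theta=\frac{t_1-t_2}2,\qquad M(\lambda)=\frac{L(t+\lambda)L(t-\lambda)}{L(t)^2},\qquad t=\frac{t_1+t_2}2.$$

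If $Z$ is arithmetic, arrange that $X$ is integer-valued and $Z$ has span 1, and put $z=e^x$. Otherwise put $z=x$.

For a linear fractional family in the form just described, $L(x)$ is a Möbius function of $z$. Then $M(\lambda)$ is a Möbius function of $\lambda^2$ or of $\cosh\lambda$, and Lemma 1 and Theorem 1 apply.

Conversely, let $\Theta'$ be the set of midpoints of pairs $t_1\ne t_2$ with $\liminf D(\alpha)=1$, and suppose that $\Theta'$ is uncountable. By Theorem 2 and Lemma 1,

$$L(x)L(2t-x)=Q_t(x),\qquad t\in\Theta',\tag{6.1}$$

where $Q_t$ is a rational function of $z$ of degree 2. Choose $t\in\Theta'$ which is a limit point of $\Theta'$, and a different $t'\in\Theta'$ very close to it. Dividing the two equations shows that $L(x+2t'-2t)/L(x)$ is rational in $z$. This continues $L$ from its strip to a meromorphic function on the plane, and (6.1) then holds everywhere.

The set $S$ of zeros and poles of $L$ is countable. So for all but countably many $t$ the sets $S$ and $2t-S$ are disjoint. For such $t\in\Theta'$, the function $Q_t$ has twice as many zeros and twice as many poles as $L$. Here we count with multiplicity, and modulo $2\pi i$ in the arithmetic case. Hence $L$ has at most one zero and at most one pole. By conjugate symmetry they lie at real values of $z$.

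We can therefore write $L(x)=e^{f(x)}L_1(z)$, where $f$ is entire and $L_1$ is a real Möbius function or a constant. By (6.1), $\exp(f(x)+f(2t-x))$ is rational in $z$ and has no zero or pole as a function of $x$. It is also unchanged by $x\mapsto2t-x$, so it is constant. Thus $f'(x)=f'(2t-x)$ for uncountably many $t$, and $f'$ is constant. This constant is real, since $L>0$ on $\Theta$, and in the arithmetic case it is an integer by periodicity.

After a translation of the outcomes, $L$ is therefore a Möbius function of $z$. In the arithmetic case its Laurent series gives an atom at $0$ and geometric masses on one side of $0$. In the other case $L$ is bounded on vertical lines, so $L(x)=b_0+b_1/(b_2-x)$. This is the transform of an atom at $0$ and an exponential density on a half-line. ∎

Thus Vogel's lemma extends exactly from zero-one outcomes to geometric and exponential outcomes. For normal outcomes with different means, his other example, Theorem 2 shows that the spread stays bounded away from 1 as the barriers recede.

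**7. Generalization to continuous time.** Let $U_t$ now be a Lévy process, and let $K=\inf\{t:|U_t|\ge\alpha\}$. Compound Poisson processes are understood to have no linear drift.

THEOREM 4: *Suppose that $U$ is not monotone and that $E(e^{\lambda U_1})<\infty$ for some $\lambda\ne0$. Then the following are equivalent:*

(a) *The sign of $U_K$ is independent of $K$ for every $\alpha>0$.*

(b) *The sign of $U_K$ is independent of $K$ for an unbounded set of $\alpha$.*

(c) *$U$ is symmetric, or a Brownian motion with drift, or a compound Poisson process with memoryless jumps.*

PROOF: Let $U$ be compound Poisson with rate $c$. Then

$$E(e^{-qK};\ U_K\ge\alpha)=\sum_kp_k\Bigl(\frac c{c+q}\Bigr)^k,$$

where $p_k$ belongs to the walk formed by the jumps, and similarly for the other decision. So $U$ has the independence property exactly when this walk has it, and Theorems 1 and 2 settle this case.

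Property (a) is clear for symmetric processes and known for Brownian motion with drift [14]. It remains to assume (b) for a process which is neither symmetric nor compound Poisson. Put $\varphi(\lambda)=E(e^{\lambda U_1})$ and $A_\alpha(w)=E(w^{-K};\ U_K\ge\alpha)$, and define $B_\alpha(w)$ correspondingly. For the barriers in (b), the quotient $A_\alpha(w)/B_\alpha(w)$ does not depend on $w$.

(i) Since $U$ is not monotone, $U_1$ takes both signs. The upper bound in (3.1) is proved as before. For the lower bound use

$$\varphi_L(\lambda)=E(e^{\lambda U_1};\ \text{no jump of modulus greater than }L\text{ in }[0,1]).$$

This is finite for every $\lambda$ and increases to $\varphi(\lambda)$. The corresponding $P'$ is the law of a Lévy process with positive mean and jumps bounded by $L$, so the estimate is unchanged.

The proof of Lemma 2 now shows that $U$ is an exponential tilt of a symmetric Lévy process. We may take the tilt $\theta$ to be positive. Write $E_0(e^{\lambda U_t})=e^{t\Psi(\lambda)}$ for $|\operatorname{Re}\lambda|\le\theta$.

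(ii) The symmetric process is not compound Poisson, so it enters $(0,\infty)$ immediately. The same holds under the locally equivalent law $P_\beta$. Hence the passages into $[\alpha,\infty)$ and $(\alpha,\infty)$ occur at the same time, and the ladder height subordinator is not arithmetic. Under $P_\beta$ it has finite mean, since $0<E_\beta(U_1)<\infty$. The excess of such a subordinator over a receding level converges in law [2], so $\Delta_\alpha$ does.

The compensation formula gives (4.3) for $x\ge1$, with the Lévy measure under $P_\beta$ in place of the law of $Z$, and with expected occupation time in place of the expected number of visits. Steps (i) and (ii) of the proof of Lemma 4 therefore hold with $s=e^{-q}$, where $q=\Psi(\beta)$.

(iii) Take $N$ exponential with rate $q$, and let $\bar U=\sup_{t\le N}U_t$. Formula (4.5) holds with

$$\Lambda(dx)=\int_0^\infty t^{-1}e^{-qt}P_0(U_t\in dx)\,dt$$

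(see [8], Section 45). By Frullani's integral, the right side of (4.6) becomes $(q-\Psi(it))/q$, and (4.7) changes accordingly. Step (iv) of the proof of Lemma 4 applies with the event $\bar U>\alpha$. We obtain (4.1) with $\Psi$ in place of $M$, and by (b) this expression is constant in $\beta$.

(iv) Choose $b>\Psi(\theta)$ and put $\Phi=1/(b-\Psi)$, which is bounded on the imaginary axis. We have

$$\Phi(x)-\Phi(y)=\bigl(\Psi(x)-\Psi(y)\bigr)\Phi(x)\Phi(y).$$

Also $\ln\Phi(it)$ is $C_\theta$-integrable, because $\Psi(it)=O(1+t^2)$. So replacing $\Psi$ by $\Phi$ in (4.1) only multiplies it by a constant.

Lemma 5 now shows that $\Phi(it)$, and with it $\Psi(it)$, is a Möbius function of $t^2$. Hence $\Psi(it)=-ct^2/(1+dt^2)$ with $c>0$ and $d\ge0$. If $d>0$, the process is compound Poisson, which we have excluded. So $d=0$, and $U$ is a Brownian motion with drift. ∎
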